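# Beyond the minimum mean cycle: all tropical eigenvalues in subcubic time for polynomially bounded integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orlin and Ahuja found the minimum mean cycle of a network as the first breakpoint of a parametric assignment problem ASSIGN($\delta$), in the time they needed for one assignment. We ask what the remaining breakpoints cost. These are the algebraic eigenvalues of the cost matrix in the min-plus (tropical) algebra, and the best known bound for computing them on a dense network with $n$ nodes is $O(n^3)$. For polynomially bounded integer costs, we find all breakpoints, with the optimum assignments between them, in $O(n^{2.9983})$ expected time. The bound holds more generally when every arc has an integer slope between $0$ and a fixed constant. We also show that the problem is subcubic equivalent to min-plus matrix multiplication, by randomized reductions that use no algebraic matrix multiplication. The algorithm traces many parts of the parameter range at once, and reads the cost matrix mainly through auction bids whose cost is shared among the parts.

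*Key words:* Parametric assignment, minimum mean cycle, tropical eigenvalue, min-plus product, auction, scaling.

## 1. Introduction

Let $G$ be a directed network with $n$ nodes, $m$ arcs and arc costs $c_{ij}$. Orlin and Ahuja (1992) associate with $G$ an assignment problem ASSIGN($\delta$), in which row $i$ may take column $j$ at cost $c_{ij}$ or its own column at cost $\delta$. A solution is a family of node-disjoint cycles, with a penalty $\delta$ for each uncovered node. The optimum cost is a concave piecewise linear function of $\delta$ with up to $n$ breakpoints. The first breakpoint is the minimum cycle mean.

We study the whole function, in a more general setting. Fix an integer $T\ge1$, and let $c^0,\dots,c^T$ be $n\times n$ matrices whose entries are integers in $[-C,C]$ or $\infty$. Row $i$ is joined to column $j$ by $T+1$ parallel arcs, and the arc of *slope* $t$ costs $c^t_{ij}+t\delta$. An *assignment* $X$ is a set of $n$ arcs covering all rows and columns. Its cost has the form $c(X)+\delta t(X)$, and we assume that some assignment has finite cost. The *parametric assignment problem* is to find all breakpoints of

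$$f(\delta)=\min_X\,\{c(X)+\delta\,t(X)\}, \tag{1}$$

and an optimum assignment for each linear piece. ASSIGN($\delta$) is a special case with $T=1$. Throughout we make the *similarity assumption* $C=n^{O(1)}$ and use words of $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$.

The breakpoints of ASSIGN($\delta$) are the roots of the min-plus characteristic polynomial of the cost matrix. Those of (1) are the eigenvalues of a min-plus matrix polynomial. They generically determine the orders of magnitude of classical eigenvalues (Akian et al., 2016). Burkard and Butkovič (2003) computed the former in $O(n^4)$ time. Gassner and Klinz (2010) obtained $O(nm+n^2\log n)$ for slopes in $\{0,1\}$, and we know of no later improvement; see also the survey of Nemesch et al. (2025).

A single assignment problem can now be solved in $m^{1+o(1)}$ time (van den Brand et al., 2023). This does not help on dense networks, because $C=n$ already allows $n$ breakpoints. A subcubic algorithm must spend less time on a breakpoint than it takes to read the cost matrix.

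Orlin and Ahuja obtained the first breakpoint for the price of one assignment. Can all the breakpoints be had for that price, or does each one need its own pass over the matrix? We show that, on dense networks, the right comparison is with the min-plus product $(a\star b)_{ik}=\min_j(a_{ij}+b_{jk})$.

- Problem (1) can be solved by a Las Vegas algorithm in $O(n^{2.9983})$ expected time (Theorem 1).
- Any $O(n^{3-\gamma})$ algorithm for the min-plus product, used as a black box, solves (1) in $n^{3-\gamma^2/27+o(1)}$ expected time (Theorem 2).
- Solving ASSIGN($\delta$) for all $\delta$ is at least as hard as finding a minimum weight triangle through every node of a graph (Theorem 3).

Alman and Vassilevska Williams (2026) recently gave the first truly subcubic min-plus product, and Theorem 1 uses their data structure for thin matrix products. The difficulty in applying such results is that the work on (1) does not come in the form of matrix products. Every breakpoint has its own residual network with negative arc lengths, and shortest path computations in these networks visit the rows in different and unpredictable orders.

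Our algorithm divides the parameter range among many processes. Each process finds negative cycles using $n^{1+o(1)}$ price changes and *bids*, the elementary steps of Bertsekas's auction algorithm. We then show that processes sharing a matrix can have their bids answered in sublinear amortized time, although their prices differ. For Theorem 2 this rests on a sampling lemma (Lemma 8), applied on two time scales.

Several ingredients are due to others. The negative cycle procedure adapts the method of Bernstein et al. (2022), with the shallow recursion of Ashvinkumar et al. (2024) and a threshold search as in Bringmann et al. (2023). Those algorithms read every arc, so we prove the version we need in full. Lemma 2 is a variant of Eppstein's (1995) reduction from closest pairs to nearest neighbours, and Vaidya (1989) used weighted nearest neighbours to speed up geometric matching. The hashing in Lemma 7 follows the static constructions of Alman and Vassilevska Williams (2026) and Saha and Ye (2026). Alman et al. (2026) batch shortest path computations from many sources in a single network.

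## 2. Breakpoints and optimality

Let $r=nT$. Every breakpoint is a fraction in $[-2nC,2nC]$ with denominator at most $r$, so distinct breakpoints differ by at least $1/r^2$. We work in the interval $|\delta|\le 2nC+1$. We replace $\infty$ by a polynomially bounded integer, large enough that the optimum assignments in this interval do not change.

Let $Q$ be the least power of two exceeding $2r^2$. The *grid* consists of the odd multiples of $1/Q$ in the interval. No grid point is a breakpoint, and every linear piece contains a grid point. All optimum assignments at a grid point $\delta$ have the same slope $\tau(\delta)\in\{0,\dots,r\}$, and $\tau$ is nonincreasing.

Let $X$ be an assignment and $\delta$ a grid point. Suppose that $X$ gives row $v$ the column $j(v)$, through an arc whose cost at $\delta$ is $e_v$. The *residual network* $G(X,\delta)$ is the complete network, with loops, on the set $V$ of rows, with arc lengths

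$$\ell(u,v)=2n^2Q\,\Big(\min_t\{c^t_{u,j(v)}+t\delta\}-e_v\Big). \tag{2}$$

These lengths are integer multiples of $2n^2$. To *cancel* a cycle is to give $u$ the column $j(v)$, by a cheapest arc, for each arc $(u,v)$ of the cycle. Cancelling a negative cycle lowers the cost at $\delta$, and $X$ is optimum at $\delta$ if and only if there is no negative cycle.

**Lemma 1.** *Let $\delta<\delta'$ be consecutive grid points and let $X$ be optimum at $\delta$. Starting from $X$, at most $\tau(\delta)-\tau(\delta')$ negative cycles can be cancelled in succession at $\delta'$.*

**Proof.** If no breakpoint lies between $\delta$ and $\delta'$, then $X$ is optimum at $\delta'$. Otherwise there is exactly one, say $\delta^*$, and $X$ is optimum there.

An assignment that is not optimum at $\delta^*$ costs at least $1/r$ more than $X$ at that point. This difference changes by at most $2r/Q<1/r$ between $\delta^*$ and $\delta'$. Hence every assignment $Y$ produced by the cancellations is optimum at $\delta^*$, and its cost at $\delta'$ is $f(\delta^*)+(\delta'-\delta^*)t(Y)$. Each cancellation therefore lowers the slope, which cannot fall below $\tau(\delta')$. □

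## 3. The parametric assignment algorithm

The algorithm has a parameter $N$ with $2\le N\le n$. Let $g=\lceil 2r/N\rceil$. A *segment* is a maximal interval of the grid on which $\lfloor\tau/g\rfloor$ is constant. There are at most $N$ segments. Binary search finds them, with an optimum assignment at the first point of each, by solving $O(N\log n)$ ordinary assignment problems. Each segment is then given to a *process*, which executes the following procedure.

```
procedure trace(segment, X);
begin
  loop
    report X;
    find by binary search the last point δ of the segment
      at which X is optimum;
    if δ is the last point of the segment then stop;
    δ := the next grid point;
    while G(X, δ) has a negative cycle do cancel one;
  end;
end;
```

The reported assignments give all the linear pieces of $f$, and hence its breakpoints. A segment contains at most $g$ values of $\tau$. By Lemma 1, a process makes $O(g\log n)$ tests for a negative cycle.

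A *bid structure* for an $n\times n$ integer matrix $a$ holds an integer price $p_j$ for each column. It supports two *operations*: changing one price, and a *bid* by a row $i$, which returns the least $j$ minimizing $a_{ij}+p_j$. All numbers will be polynomially bounded, so a column can be disabled by a large price. Each process owns a constant number of bid structures for the matrices $2n^2Qc^t$ and their transposes. By (2), we have the following.

**Observation 1.** A process can maintain a set $U$ of nodes with integer offsets $y_v$, and find for a given $u$ a node $v\in U$ minimizing $\ell(u,v)+y_v$, with $O(1)$ operations per insertion, deletion or query. The same holds with the arcs reversed.

In the rest of this section we count operations. The other work obeys the same bounds up to logarithmic factors. We call $w$ a *modified length* if $w(u,v)=\ell(u,v)+x_u+y_v$ for integer vectors $x$ and $y$, and we write $w^+=\max\{w,0\}$.

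### 3.1. Dijkstra's algorithm

**Lemma 2.** *Let $w$ be a modified length and $U\subseteq V$. After a set-up of $O(|U|)$ operations, Dijkstra's algorithm on $U$, with lengths $w^+$ and arbitrary initial labels, makes its first $s$ labels permanent in $O(s\log^2n)$ operations. If it is stopped, a single-source run on the remaining nodes needs no new set-up. The same holds with the arcs reversed.*

**Proof.** Let $P$ be the set of nodes with permanent labels $d_u$, let $U$ now denote the remaining nodes, and put $z(u,v)=d_u+w(u,v)$. Let $\bar d$ be the latest permanent label. We have $d_u\le\bar d\le d_u+w^+(u,v)$ for $u\in P$ and $v\in U$. Hence

$$\min_{u\in P}\{d_u+w^+(u,v)\}=\max\Big\{\bar d,\ \min_{u\in P}z(u,v)\Big\}.$$

It therefore suffices to keep the initial labels in a heap and to maintain a pair in $P\times U$ minimizing $z$.

Call a matching between $B\subseteq P$ and $U$ *stable* if, for each $(u,v)\in B\times U$, some matched pair containing $u$ or $v$ has value at most $z(u,v)$. To build one, start a chain at an unmatched node of $B$. Find the unmatched node on the opposite side that is nearest to the last node of the chain. Append it if this link is the first, or is strictly shorter than the preceding link. Otherwise match the last two nodes and remove them from the chain. Start a new chain when necessary, and stop when one side is exhausted.

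No node occurs twice in a chain, since the links decrease and each leads to a nearest node. Each pair consists of mutually nearest unmatched nodes when it is matched, so the matching is stable. The chain alternates between the sides and loses nodes only by matching. Thus the construction takes $O(|B|)$ operations, including the restoration of $U$ afterwards.

We partition $P$ into groups, each with its own stable matching into $U$. The least matched pair over all groups minimizes $z$. A node inserted into $P$ forms a group of rank $0$. Two groups of equal rank are merged into a group of the next rank, whose matching is built afresh. When $v$ leaves $U$, we remove its partner from each group in which it is matched, which preserves stability. We then insert these partners and $v$.

After $I$ insertions there are at most $1+\log_2I$ groups. So $I\le s(2+\log_2I)$, and $I=O(s\log n)$. The merges take $O(I\log n)$ operations. □

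### 3.2. Procedure decompose

In an ordered partition of a set of nodes, an arc is *backward* if its tail lies in a later part than its head.

**Lemma 3.** *Given $S\subseteq V$, a modified length $w$ and an integer $\Delta\ge1$, one can compute in $\tilde O(|S|)$ operations an ordered partition of $S$ with the following properties.*

(a) *Each arc $(u,v)$ within $S$ is backward with probability at most $\lambda w^+(u,v)/\Delta$, where $\lambda=O(\log^2n)$.*

(b) *With probability at least $1-n^{-10}$, the $w^+$-distance in the whole network from any node to any other node of its part is at most $\Delta$.*

**Proof.** Sample $\Theta(\log n)$ nodes of $S$, and compute the $w^+$-distances within $S$ to and from each of them. Call $v$ *out-light* if at most $60\%$ of the sample lies within distance $\Delta/2$ from $v$. Define *in-light* symmetrically.

Start with $U=S$. While $U$ contains a light node $v$, draw an integer radius $\rho\ge0$ with $\Pr[\rho\ge x]=(1-p)^x$. Here $p=\min\{1,\kappa\ln n/\Delta\}$ and $\kappa$ is a large constant. Remove from $U$ the ball of radius $\rho$ about $v$, measured within $U$ in a direction in which $v$ is light. An out-ball is placed after all nodes still in $U$, and an in-ball before them.

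The final $U$, if nonempty, is one part, and each ball is partitioned recursively. If any call produces a ball with more than $0.7$ of that call's nodes, we abandon the whole computation and return the original set as one part. The recursion thus has depth $O(\log n)$, and Lemma 2 gives the operation count.

For (b), Chernoff's bound and the choice of $p$ show that the following hold in all calls with the required probability. Every radius is at most $\Delta/2$. The ball of radius $\Delta/2$ about a light node, in its light direction, has at most $0.7|S|$ nodes. Both balls of radius $\Delta/2$ about any other node have more than $|S|/2$ nodes. In that case we do not abandon the computation, and for $u,v$ in a final $U$ the out-ball of $u$ meets the in-ball of $v$.

For (a), condition on the history up to the drawing of an out-ball while $u,v\in U$. Let $x$ be the distance from its centre to $u$. The ball makes $(u,v)$ backward only if $x\le\rho<x+w^+(u,v)$. This has probability at most $pw^+(u,v)\Pr[\rho\ge x]$, and $\rho\ge x$ means that $u$ is removed. In-balls are symmetric. Only one ball in a call can be the first to remove an end of the arc. So each level of the recursion contributes at most $pw^+(u,v)$. □

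### 3.3. Procedure repair

This procedure performs one scaling phase. It is given an integer $\varepsilon\ge1$ and a modified length $w\ge-\varepsilon$. It is required to work only when

$$w(W)\ge\varepsilon|W|\quad\text{for every cycle }W. \tag{3}$$

Call $S$ *$h$-short* if every path in $S$ of nonpositive length has at most $h$ arcs. Let $d^S_v$ be the least length of a path in $S$ ending at $v$, the empty path included. Let $K=2^{\lceil\sqrt{\log_2 n}\rceil}$. The procedure aims to compute $d^S$ for an $h$-short set $S$, where $h$ is a power of $K$. The first call has $S=V$ and the least such $h\ge n$.

```
procedure repair(S, h);
begin
  d(v) := 0 for all v in S;
  if h = 1 then relax
  else repeat Θ(log n) times
  begin
    decompose S into S_1, S_2, ... with Δ = εh/K;
    for each a do φ := repair(S_a, h/K) − a(n+1)ε on S_a;
    repeat ⌊2λK⌋ + 1 times: sweep, then relax;
  end;
  return d;
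end;
```

The step *relax* replaces every $d(v)$ by $\min\{d(v),\min_{u\in S}(d(u)+w(u,v))\}$, simultaneously. The step *sweep* runs Dijkstra's algorithm on $S$ with initial labels $d-\varphi$ and lengths $(w(u,v)+\varphi_u-\varphi_v)^+$. It then adds $\varphi$ to the labels to obtain the new $d$.

**Lemma 4.** *The procedure repair takes $n^{1+o(1)}$ operations. If (3) holds, then with probability at least $1-n^{-5}$ it returns $d^V$, so that $w(u,v)+d(u)-d(v)\ge0$ for every arc.*

**Proof.** The recursion has depth $O(\sqrt{\log n})$, and the sets at depth $i$ have total size $n\cdot O(\log n)^i$. Apart from its recursive calls, a call uses $\tilde O(K|S|)$ operations. This gives the operation count.

Whatever $\varphi$ is, each label $d(v)$ is at most $0$ and at least the length of some walk in $S$ that ends at $v$ and has $n^{1+o(1)}$ arcs or fewer. So the numbers stay polynomially bounded, and under (3) we always have $d\ge d^S$.

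Assume (3), and let $S$ be $h$-short. For $h=1$, one relaxation is enough. For $h>1$, suppose that the partition satisfies Lemma 3(b). A path $P$ of nonpositive length in a part extends to a closed walk of length at most $\Delta$. By (3), $\varepsilon|P|\le\Delta$. Hence the parts are $(h/K)$-short.

Suppose also that the recursive calls succeed. Their values lie in $[-n\varepsilon,0]$, so $w(u,v)+\varphi_u-\varphi_v\ge0$ for every arc that is not backward.

Fix $v$ and a path $P$ attaining $d^S_v$. Then $w^+(P)\le w(P)+\varepsilon|P|\le\varepsilon h$. By Lemma 3(a) and Markov's inequality, with probability at least $1/2$ the path has at most $2\lambda K$ backward arcs. A sweep carries correct labels along any stretch of $P$ without backward arcs, and a relaxation carries them over one more arc. So such a repetition makes $d(v)$ correct.

With a suitable constant in the number of repetitions, a call fails through its own random choices with probability at most $n^{-8}$. There are $n^{1+o(1)}$ calls, and the union bound completes the proof. □

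### 3.4. The negative cycle test

**Lemma 5.** *There is a trial of $n^{1+o(1)}$ operations that, with probability at least $1/2$, finds a negative cycle of $G(X,\delta)$ or proves that there is none. It never gives a wrong answer.*

**Proof.** Let $\mu^*$ be the minimum cycle mean for $\ell$. Since the lengths are multiples of $2n^2$, either $\mu^*\ge0$ or $\mu^*\le-2n$. Write $\ell_\pi(u,v)=\ell(u,v)+\pi_u-\pi_v$.

An *attempt* at an integer $x\ge0$ starts with $\pi=0$ and a power of two $\varepsilon\ge\max|\ell|$. It applies *repair* to $w=\ell_\pi+x+\varepsilon$ and adds the result to $\pi$. It then checks, with $O(n)$ operations, that $\ell_\pi+x\ge-\varepsilon$ on all arcs. If the check fails, so does the attempt. Otherwise $\varepsilon$ is halved, so that the next $w$ is again at least $-\varepsilon$. This continues through $\varepsilon=1$.

A successful attempt gives $\ell_\pi\ge-x-1$, and hence $\mu^*\ge-x-1$. If $x\ge-\mu^*$, then (3) holds in every phase and the attempt succeeds with high probability.

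Success at $x=0$ proves that there is no negative cycle. Otherwise, binary search finds an $x\ge1$ with success at $x$ and failure at $x-1$. (At the upper end of the search, $\pi=0$ serves as a success.) With high probability the failure means that $\mu^*<1-x\le 0$. Then $\mu^*\le-2n$, and so $x\ge2n-1$. On a minimum mean cycle with $q\le n$ arcs, every arc satisfies

$$\ell_\pi(u,v)\le q\mu^*+(q-1)(x+1)<2q-1-x\le0 .$$

Thus the arcs with $\ell_\pi<0$ contain a cycle, and any cycle of such arcs is negative.

Depth-first search finds one in $O(n)$ operations. From the end of the current path, find the arc of least $\ell_\pi$ into the set of unfinished nodes. If that arc is nonnegative, finish the end node and retreat. Otherwise extend the path or close a cycle. If no cycle is found, the trial gives no answer. □

A test repeats trials until one gives an answer. There are $\tilde O(n)$ tests in all, so the largest number of trials in any test has expectation $O(\log n)$. We have shown the following.

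**Lemma 6.** *Problem (1) reduces to $O(N\log n)$ assignment problems and $N$ independent processes. The largest number of operations made by a process has expectation $n^{2+o(1)}/N$.* □

## 4. Answering the bids

We run exactly $N$ processes in lockstep for at least $n$ steps, adding idle processes and idle operations where necessary. In one *step*, every bid structure receives one operation. It suffices to consider $N$ structures for a single matrix $a$.

Our structures are randomized, but they always return the unique correct answer. Once we condition on the random choices of Section 3, the sequence of operations is therefore fixed and independent of the random choices made below.

### 4.1. Bids from thin matrix products

We use Theorem 3 of Alman and Vassilevska Williams (2026), which states the following.

> Let $N\ge D^{18}$. An $N\times D$ and a $D\times N$ integer matrix, with entries of absolute value $N^{O(1)}$, can be preprocessed deterministically in $O(N^2/D^{0.063})$ time. After this, any entry of their product can be computed in $O(D^{0.437})$ time.

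**Lemma 7.** *If $\sqrt n\le N\le n$, then the operations can be performed in $\tilde O(n/N^{0.00175})$ expected amortized time each.*

**Proof.** Shift the entries and prices into $[0,2^b)$, where $b=O(\log n)$. For a row $i$, put

$$v^s_j=\lfloor a_{ij}/2^s\rfloor+\lfloor p_j/2^s\rfloor,\qquad m_s=\min_jv^s_j .$$

Then $m_b=0$ and $2m_{s+1}\le m_s\le2m_{s+1}+2$. A bid thus reduces to $O(\log n)$ *searches*, each asking for the first $j$, if any, with $v^s_j=\theta$, where $0\le\theta\le2^{b+2}$.

Let $D=\lfloor N^{1/18}\rfloor$. Divide the columns into consecutive blocks of size $d=\Theta(\sqrt D/\log n)$. Choose the constant so that $dq\le D$ for each of the first $2d(b+2)$ primes $q$, and draw $\lceil\log_2n\rceil$ of these primes independently.

Call a block a *candidate* for a search if, for each prime $q$ drawn, it contains a column with $v^s_j\equiv\theta\pmod q$. A nonzero difference $v^s_j-\theta$ has at most $b+2$ prime factors. So a block without a solution is a candidate with probability at most $1/n$. Scanning the candidates in order, until a solution appears, takes $O(d)$ expected time.

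To identify the candidates, we do the following once every $h$ steps. For each $s$, each prime $q$ drawn, each residue $e$ modulo $q$, each block, and each of $\lceil n/N\rceil$ groups of $N$ rows, we preprocess a pair of 0-1 matrices. Their inner index is $(j,x)$, with $j$ in the block and $x$ a residue. The first matrix has a $1$ in row $i$ when $\lfloor a_{ij}/2^s\rfloor+x\equiv e$. The second has a $1$ in the column of a process when its price satisfies $\lfloor p_j/2^s\rfloor\equiv x$. An entry of the product counts the columns of the block with $v^s_j\equiv e$.

There are $\tilde O(n^2/N)$ pairs, so preprocessing takes $\tilde O(n^2/D^{0.063})$ time per process. A search reads $\tilde O(n/d)$ counts in $\tilde O(n/D^{0.063})$ time. It corrects them in $\tilde O(h)$ time for the prices changed since preprocessing. With $h=\lceil n/D^{0.0315}\rceil$, the amortized cost is $\tilde O(n/D^{0.0315})$, and $0.0315/18=0.00175$. □

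Minimum cost flow with polynomially bounded integer data takes deterministic $m^{1+o(1)}$ time (van den Brand et al., 2023). By Lemmas 6 and 7, the expected time for (1) is therefore

$$Nn^{2+o(1)}+n^{3+o(1)}/N^{0.00175}.$$

Taking $N=\lceil n^{1/1.00175}\rceil=O(n^{0.99826})$ gives our first theorem.

**Theorem 1.** *For fixed $T$ and polynomially bounded integer costs, a Las Vegas algorithm solves the parametric assignment problem in $O(n^{2.9983})$ expected time. In particular, it finds all breakpoints of* ASSIGN($\delta$) *within this bound.* □

### 4.2. Bids from any min-plus algorithm

Lemma 7 relies on the fact that counts can be corrected by subtraction. Minima cannot be corrected in this way, so a black-box reduction needs a different method.

Suppose that a deterministic or Las Vegas algorithm computes min-plus products of order $n$ in $O(n^{3-\gamma})$ time, for every polynomial bound on the integer entries, where $0<\gamma\le1$. Let $N=n^{1/3}$. We suppress the rounding of parameters, which affects only constants.

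Each row $i$ ranks the columns by $a_{ij}+p_j$. We remove ties by multiplying all numbers by $n$ and adding $j$ to the entries of column $j$. Given a list size $k$, let $L(i,Z)$ consist of the $k$ best columns for $i$ outside the set $Z$.

**Observation 2.** Let each process have its own prices and its own set $Z$, and let $n^{\Omega(1)}\le b\le N$. Then the lists $L(i,Z)$ of all rows can be computed in $O(n^2b^{-\gamma}+nkb)$ time per process.

To see this, disable the columns of $Z$ and divide the rows, columns and processes into blocks of size $b$. Then $O(n^2N/b^3)$ products of order $b$ give the best value in every column block, for every row and process. The $k$ best columns of a row lie in its $k$ best blocks, which we scan.

These lists alone are not enough, because a few price changes can exhaust the lists of all rows at once. The next procedure sets the popular columns aside. It is given a nonempty set $R$ of rows and sizes $k\le z\le n/2$.

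```
procedure reserve(R, k, z);
begin
  Z := ∅;
  repeat z/k times
    choose i uniformly from R, read row i, and add L(i, Z) to Z;
  compute L(i, Z) for all i in R by Observation 2;
end;
```

For $i\in R$, let $F_i$ be the set of columns that are at least as good for $i$ as the worst column of its final list, at the prices of that moment. Then $F_i\subseteq Z\cup L(i,Z)$. Membership in $F_i$ can be tested in constant time from the saved prices.

**Observation 3.** As long as some column of $F_i$ has not had its price changed, the best column for $i$ lies in $F_i$ or is a changed column. If there have been at most $z$ changes, then a scan of $O(z)$ columns checks this condition and, when it holds, answers the bid.

**Lemma 8.** *Let $U$ be a set of columns fixed before reserve is called. The expected number of rows $i\in R$ with $|F_i\setminus U|\le k/2$ is at most $2|U||R|/z$.*

**Proof.** Let $Z_t$ be the set $Z$ just before the $t$-th choice, and let $i_t$ be the row chosen. Since $Z_t$ is contained in the final $Z$, we have $L(i,Z_t)\subseteq F_i$ for all $i$ and $t$. A row with $|F_i\setminus U|\le k/2$ therefore contributes at least $(z/k)(k/2)=z/2$ to

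$$\Sigma=\sum_t\sum_{i\in R}|L(i,Z_t)\cap U| .$$

On the other hand, $i_t$ is uniform given $Z_t$, and the sets $L(i_t,Z_t)$ are disjoint. Hence

$$\mathrm E\,\Sigma=|R|\ \mathrm E\sum_t|L(i_t,Z_t)\cap U|\le|R||U|. \qquad\square$$

We apply the procedure on two time scales. Long lists are computed rarely, for all rows. Short lists are computed often, for the few rows whose long lists are nearly exhausted.

**Lemma 9.** *The operations can be performed in $\tilde O(n^{1-\gamma^2/27})$ expected amortized time each.*

**Proof.** Put

$$\Lambda=n^{\gamma^2/27},\qquad z=n/\Lambda,\qquad h=n/\Lambda^3,\qquad k_1=n/\Lambda^{8/\gamma},\qquad k_2=n^{1/3}.$$

Divide the steps into *periods* of length $h$, and each period into *rounds* of length $k_1/4$. All costs below are per process.

At the start of a period, call *reserve* on all rows, with list size $k_1$ and $b=\Lambda^{4/\gamma}$. Denote the resulting sets by $F_i$. Reading the sampled rows takes $O(n^2/k_1)=O(n^{35/27})$ time, and the lists take $O(n^2/\Lambda^4)$ time. This is $O(n/\Lambda)$ per step.

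At the start of a round, sample each column with probability $\Theta(\log n/k_1)$. Use the sample to estimate, for every row $i$, the number $\nu_i$ of columns of $F_i$ unchanged so far in the period. This takes $\tilde O(n^2/k_1)$ expected time. Let $R$ consist of the rows whose estimate is at most $3k_1/8$.

By Chernoff's bound, with probability at least $1-n^{-3}$ the set $R$ contains every row with $\nu_i\le k_1/4$ and no row with $\nu_i>k_1/2$. Apply Lemma 8 with $U$ the set of columns changed during the period. It gives

$$\mathrm E|R|\le 2hn/z+1=O(n/\Lambda^2).$$

If $R$ is nonempty, call *reserve* on $R$ at the current prices, with list size $k_2$ and $b=n^{1/3}$. Denote the resulting sets by $F'_i$. The work at the start of a round is $\tilde O(n^{5/3}+n^{2-\gamma/3})=\tilde O(n^{2-\gamma/3})$. Since $k_1=n^{1-8\gamma/27}$, this is $\tilde O(n^{1-\gamma/27})$ per step, which is within the bound.

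To answer a bid by row $i$, apply Observation 3 to $F_i$ and then, if $i\in R$, to $F'_i$. This takes $O(z)$ time. If neither gives the answer, the row is *exceptional*. We then read the whole row and store its $k_1$ best columns. For the rest of the round these columns serve in place of $F_i$, since they cannot all change.

It remains to count the exceptional rows. A row with $\nu_i>k_1/4$ cannot become exceptional during the round. For the rows of $R$, condition on $R$ and apply Lemma 8 to the second call, with $U$ the set of columns changed during the round. The expected number of exceptional rows is then at most

$$2(k_1/4)\,\mathrm E|R|/z+n^{-2}=O(k_1/\Lambda).$$

Each costs $O(n)$ time, which is again $O(n/\Lambda)$ per step. □

The $\tilde O(n^{1/3})$ assignment problems of Lemma 6 can be solved by the $O(\sqrt n\,m\log(nC))$ algorithm of Orlin and Ahuja, in $\tilde O(n^{17/6})$ time altogether. Lemmas 6 and 9 now yield the following.

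**Theorem 2.** *Suppose that min-plus products with polynomially bounded integer entries can be computed in $O(n^{3-\gamma})$ deterministic or Las Vegas time, where $0<\gamma\le1$. Then, for fixed $T$ and polynomially bounded integer costs, the parametric assignment problem can be solved in $n^{3-\gamma^2/27+o(1)}$ expected time. The reduction is Las Vegas and uses no other form of matrix multiplication.* □

## 5. The minimum triangle problem

We now prove a converse, which needs only ASSIGN($\delta$). Let $x,y,z$ be $n\times n$ matrices with integer entries in $[0,W]$. The *minimum triangle problem* asks for the $n$ numbers

$$\theta_a=\min_{b,c}\,\{x_{ab}+y_{bc}+z_{ca}\}.$$

Our construction switches the indices $a$ on and off in turn, as is done in lower bounds for dynamic problems (Abboud and Vassilevska Williams, 2014). Here the parameter does the switching. The connection between parametric assignment and matchings of prescribed size is known; see Rosenmann (2021).

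**Theorem 3.** *The minimum triangle problem reduces, in $O(n^2)$ time, to computing the function $f$ of* ASSIGN($\delta$) *for one network with $8n$ nodes and integer costs of size $O(n(W+1))$.*

**Proof.** Form a bipartite graph with rows $B_1,\dots,B_n$, $C_1,\dots,C_n$, $R_1,\dots,R_{2n}$, and with a primed copy of each row as a column. For all $a,b,c$, include

- the arcs $(B_b,B'_b)$, $(C_c,C'_c)$, $(R_{2a-1},R'_{2a})$ and $(R_{2a},R'_{2a-1})$, of weight $0$;
- the arcs $(R_{2a-1},B'_b)$, $(B_b,C'_c)$ and $(C_c,R'_{2a-1})$, of weights $x_{ab}$, $y_{bc}$ and $z_{ca}$.

Let $H=3W+1$. Give $R_s$ and $R'_s$ the *charge* $sH$, and give all other nodes charge $0$. The cost of an arc is its weight plus the charges of its ends. Let $M_k$ be the least cost of a matching with $k$ arcs, for $0\le k\le4n$.

A matching with $2n+2a-1$ arcs pays charges of at least $2a(2a-1)H$. It pays at least $H$ more unless it covers exactly the nodes $B_b$, $C_c$, $R_1,\dots,R_{2a-1}$ and their copies.

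Consider a matching that covers exactly these nodes. For $e<a$, the nodes $R_{2e}$ and $R'_{2e}$ have one neighbour each, and so they use up $R'_{2e-1}$ and $R_{2e-1}$. The row $R_{2a-1}$ must take some $B'_b$. Then $B_b$ must take some $C'_c$, and $C_c$ must take $R'_{2a-1}$. All remaining rows take their own copies. Every pair $(b,c)$ arises in this way, with total weight less than $H$. Therefore

$$M_{2n+2a-1}=2a(2a-1)H+\theta_a. \tag{4}$$

Direct all these arcs from rows to columns, and add an arc of cost $0$ from every column to every row. In the resulting network, disjoint cycles covering $2k$ nodes contain a matching of $k$ original arcs with the same cost. Conversely, every such matching extends to a family of disjoint cycles. Hence

$$f(\delta)=\min_k\{M_k+(8n-2k)\delta\}.$$

The sequence $M_k$ is convex, being the cost of a minimum cost flow as a function of its value. So $M_k$ is the maximum of $f(\delta)-(8n-2k)\delta$ over the breakpoints $\delta$. Equation (4) now gives every $\theta_a$. □

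The minimum triangle problem includes the detection of a negative triangle. Vassilevska Williams and Williams (2018) showed, by a combinatorial reduction, that a truly subcubic algorithm for that problem yields one for the min-plus product. Together with Theorem 2, this proves the equivalence announced in Section 1. In particular, a truly subcubic combinatorial algorithm for the whole of ASSIGN($\delta$) would give one for all-pairs shortest paths, and conversely.

Two questions remain. Our bound improves on that of Gassner and Klinz only for dense networks with polynomially bounded integer costs, and we do not know how to improve it for sparse networks or real costs. We also do not know whether the parametric assignment problem has exactly the same exponent as the min-plus product.

## References

A. Abboud and V. Vassilevska Williams, "Popular conjectures imply strong lower bounds for dynamic problems," *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science* (2014).

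M. Akian, R. Bapat and S. Gaubert, "Non-archimedean valuations of eigenvalues of matrix polynomials," arXiv:1601.00438 (2016).

J. Alman, J. Nogler and V. Vassilevska Williams, "Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications," arXiv:2612.46974 (2026).

J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783 (2026).

V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai and H.-H. Su, "Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights," *Proceedings of the 32nd European Symposium on Algorithms* (2024).

A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

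J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow," *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science* (2023).

K. Bringmann, A. Cassis and N. Fischer, "Negative-weight single-source shortest paths in near-linear time: now faster!" arXiv:2304.05279 (2023).

R.E. Burkard and P. Butkovič, "Finding all essential terms of a characteristic maxpolynomial," *Discrete Applied Mathematics* 130 (2003) 367-380.

D. Eppstein, "Dynamic Euclidean minimum spanning trees and extrema of binary functions," *Discrete and Computational Geometry* 13 (1995) 111-122.

E. Gassner and B. Klinz, "A fast parametric assignment algorithm with applications in max-algebra," *Networks* 55 (2010) 61-77.

L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann, "A survey of exact and approximation algorithms for linear-parametric optimization problems," arXiv:2501.11544 (2025).

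J.B. Orlin and R.K. Ahuja, "New scaling algorithms for the assignment and minimum mean cycle problems," *Mathematical Programming* 54 (1992) 41-56.

A. Rosenmann, "Computing the sequence of $k$-cardinality assignments," arXiv:2104.04037 (2021).

B. Saha and C. Ye, "Simple, faster (min,+) matrix multiplication and APSP," arXiv:2610.20297 (2026).

P.M. Vaidya, "Geometry helps in matching," *SIAM Journal on Computing* 18 (1989) 1201-1225.

V. Vassilevska Williams and R.R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *Journal of the ACM* 65 (2018), Article 27.
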